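# Extreme Spatial ρ-Quantiles: Sharp Conditions for Boundedness and Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider distributions on $\mathbb R^d$, $d\ge2$, that are not concentrated on a line. Under regularity and moment conditions, Konen and Paindaveine (2022) showed that spatial ρ-quantiles escape to infinity as their order tends to one if $t^2/\rho(t)$ is concave, and stay bounded if $\rho(t)/t^2\to\infty$. For $L_p$-quantiles with $2<p<3$, they conjectured that a finite moment of order $p-1$ suffices for boundedness. We disprove this conjecture and find the right condition: the law of $\|Z\|$ guarantees boundedness if and only if $t^2P[\|Z\|>t]\to0$. This is a special case of a necessary and sufficient condition valid for every superquadratic convex loss. We characterize the convex losses whose quantiles are always bounded. For compactly supported distributions, we also characterize those whose quantiles always escape, and those whose quantiles are always bounded. Finally, for $2<p<3$, we give a sign criterion and an escape rate under regular variation with tail index in $(p-1,2)$, and we determine exactly which spherical Student distributions have bounded $L_p$-quantiles.

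*MSC 2010 subject classifications:* Primary 62H99; secondary 62G32.

*Keywords:* Convex loss functions, Extreme quantiles, M-quantiles, Regular variation, Spatial quantiles.

## 1. Introduction

The spatial quantiles of Chaudhuri (1996) behave unexpectedly at extreme orders. Girard and Stupfler (2017) proved that, for a non-atomic distribution that is not concentrated on a line, they leave every compact set as the order tends to one, even when the support is bounded. Paindaveine and Virta (2021) extended this to atomic distributions. Growth rates were obtained by Girard and Stupfler (2015, 2017), and moment-free bounds by Singha, Kratz and Vadlamani (2026). All these works use the $L_1$ loss. Konen and Paindaveine (2022), KP22 below, allowed a convex loss, in a definition that also covers the expectiles of Herrmann, Hofert and Mailhot (2018).

**Definition 1 (KP22).** *Let $\rho:[0,\infty)\to[0,\infty)$ be convex and let $Z$ be a random $d$-vector with distribution $P$. For $\alpha\in[0,1)$ and $u$ in the unit sphere $\mathcal S^{d-1}$, the spatial ρ-quantiles of order $\alpha$ in direction $u$ are the minimizers of*
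$$
M_{\alpha,u}(\mu):=\mathrm E[H_{\alpha,u}(Z-\mu)-H_{\alpha,u}(Z)],\qquad H_{\alpha,u}(z):=\rho(\|z\|)\Big(1+\alpha\frac{u'z}{\|z\|}\Big),
$$
*with $H_{\alpha,u}(0):=0$. For $\rho(t)=t^p$, they are called $L_p$-quantiles.*

Existence and breakdown of M-quantiles in Hilbert spaces were later studied by Konen and Paindaveine (2025). On extreme orders for general losses, the strongest results we know remain the two halves of the main dichotomy of KP22. Both require that $\rho$ is piecewise $C^2$ and that $P$ is not concentrated on a line.

- *Theorem 7.1 of KP22.* If $t^2/\rho(t)$ is concave and $P$ meets a condition making the objective function differentiable, then extreme quantiles escape to infinity in direction $u$.
- *Theorem 7.2 of KP22.* If $\rho(t)/t^2\to\infty$, then all quantiles lie in a bounded set, provided that $\mathrm E[\rho(\|Z\|)]<\infty$ or $\liminf_{t\to\infty}\rho(t)/t^3>0$.

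For $2<p<3$, the second result asks for a finite moment of order $p$, although order $p-1$ is enough to define $L_p$-quantiles. KP22 conjectures that the stronger moment is not needed. The dichotomy also leaves out many losses, including the Huber losses.

We sharpen both halves, for $d\geq 2$ and with no smoothness assumption on $\rho$.

(i) For each loss with $\rho(t)/t^2\to\infty$, we determine exactly which laws of $\|Z\|$ guarantee boundedness (Theorem 3.1). For $2<p<3$, the critical moment order is neither $p$ nor $p-1$, but two. In particular, the conjecture is false.

(ii) For compactly supported distributions not concentrated on a line, we characterize the losses for which quantiles always escape and those for which they are always bounded (Theorem 4.1). Both classes contain losses equivalent to $t^2$ at infinity. Without compact support, we characterize the second class in general (Corollary 3.2), and the first when $\rho(t)/t^2$ is eventually monotone (Theorem 4.2).

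(iii) The conjecture already fails for Student distributions. For $2<p<3$, a spherical Student distribution has bounded $L_p$-quantiles if and only if its degrees of freedom exceed an explicit threshold in $(p-1,2)$ (Theorem 5.2).

Section 2 fixes the framework and relates extreme quantiles to quantiles of order one. Section 3 treats superquadratic losses, Section 4 general losses, and Section 5 regularly varying distributions. Section 6 lists what is left open. All proofs are in Appendices S.1 to S.4.

## 2. Escape and confinement

Throughout, $d\ge2$, and $\rho$ belongs to the class $\mathcal L$ of convex functions from $[0,\infty)$ to $[0,\infty)$ that vanish exactly at zero. We write $\psi_-$ and $\psi_+$ for the one-sided derivatives of $\rho$, and we put
$$
w(t):=\rho(t)/t^2,\qquad \ell:=\liminf_{t\to\infty}w(t)\in[0,\infty].
$$
Let $\mathcal P_d^\rho$ be the class of distributions such that $\mathrm E[\psi_+(\|Z\|+s)]<\infty$ for all $s>0$. For $\rho(t)=t^p$, this means $\mathrm E[\|Z\|^{p-1}]<\infty$. It is the same class as in KP22, where one asks that each $\mu$ admits $\delta>0$ with $\mathrm E[\psi_-(\|Z-\mu\|+\delta)]<\infty$. Indeed, with $e_1,\dots,e_d$ the canonical basis, every $z$ is at distance at least $\|z\|+s$ from one of the points $\pm s\sqrt d\,e_j$. We denote by $\mathcal N_d^\rho$ the set of those $P\in\mathcal P_d^\rho$ that are not concentrated on a line.

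For $\alpha\in[0,1]$, let $\mathcal Q_{\alpha,u}$ be the set of minimizers of $M_{\alpha,u}$. It is non-empty for $\alpha<1$, and we never assume that it is a singleton.

**Definition 2.** *We call $u$ an* escape direction *of $P$ if, whenever $\alpha_n\in[0,1)$, $\alpha_n\to1$, $u_n\to u$ and $\mu_n\in\mathcal Q_{\alpha_n,u_n}$, one has $\|\mu_n\|\to\infty$ and $\mu_n/\|\mu_n\|\to u$. We say that $P$ is* escaping *if every direction is an escape direction. We say that $P$ is* confined *if the union of the sets $\mathcal Q_{\alpha,u}$, over $\alpha\in[0,1)$ and $u\in\mathcal S^{d-1}$, is bounded.*

In a fixed direction, only two behaviors are possible.

**Proposition 2.1.** *Let $\rho\in\mathcal L$, $P\in\mathcal P_d^\rho$ and $u\in\mathcal S^{d-1}$. (i) If $\mathcal Q_{1,u}$ is empty, then $u$ is an escape direction. (ii) Otherwise, $\bigcup_{\alpha<1}\mathcal Q_{\alpha,u}$ is bounded.*

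The compactness argument behind (i) is that of Girard and Stupfler (2017) and Paindaveine and Virta (2021). Part (ii) uses the standard comparison of penalized minimizers. It follows that a confined distribution has quantiles of order one in every direction.

## 3. Superquadratic loss functions

Two quantities compete here. The first is the spread of $P$ orthogonally to $u$. With $\Pi_u:=I_d-uu'$, let
$$
\sigma_u^2:=\inf_{y\in\mathbb R^d}\mathrm E[\|\Pi_uZ-y\|^2]\in[0,\infty],
$$
which is positive for $P\in\mathcal N_d^\rho$. This quantity also governs the $L_1$ growth rate in Girard and Stupfler (2017). The second measures the tail of $\|Z\|$:
$$
\Delta_t(r):=\rho(r)-\rho((r-t)_+),\qquad T(t):=\mathrm E[\Delta_t(\|Z\|)],\qquad \Lambda:=\limsup_{t\to\infty}\frac{T(t)}{w(t)}.
$$
Informally, moving $\mu$ to $tu$ adds $w(t)\sigma_u^2/2$ to the objective function $M_{1,u}$ through the bulk of $P$, and removes at most $2T(t)$ through its tail.

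**Theorem 3.1.** *Let $\rho\in\mathcal L$ satisfy $\rho(t)/t^2\to\infty$, and let $P\in\mathcal P_d^\rho$.*

*(i) If $\sigma_u^2>4\Lambda$, then $u$ is not an escape direction. If this holds for every $u$, then $P$ is confined.*

*(ii) Assume that $P$ is concentrated on the union of a bounded set and the halfline $\{\lambda u:\lambda\ge0\}$, and that $\mathrm E[\Pi_uZ]=0$. If $\sigma_u^2<4\Lambda$, then $u$ is an escape direction.*

*(iii) If $\Lambda=0$, then every distribution in $\mathcal N_d^\rho$ with the same law of $\|Z\|$ as $P$ is confined. If $\Lambda>0$, then one of these distributions has an escape direction.*

Thus $\Lambda=0$ is the weakest condition on the law of $\|Z\|$ that ensures confinement. It covers both cases of Theorem 7.2 of KP22: $T$ is bounded when $\mathrm E[\rho(\|Z\|)]<\infty$, and $T(t)=o(t)$ always holds.

For power losses, the condition is explicit. We can then also extend the statement in KP22 that depth vanishes outside a bounded set. The $L_p$-depth of KP22 is positive at $\mu$ exactly when $\nabla M_{\alpha,u}(\mu)=0$ for some $\alpha<1$ and some $u$.

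**Corollary 3.1.** *Let $\rho(t)=t^p$ with $2<p<3$, and let $P\in\mathcal N_d^\rho$. (i) If $t^2P[\|Z\|>t]\to0$, then $P$ is confined and its $L_p$-depth vanishes outside a bounded set. (ii) Otherwise, some distribution in $\mathcal N_d^\rho$ with the same law of $\|Z\|$ has an escape direction.*

A finite variance is therefore sufficient, and no moment of lower order is. For a concrete counterexample to the conjecture, fix $\gamma\in(p-1,2)$. Let $Z$ be uniform on $\mathcal S^{d-1}$ with probability $1/2$, and equal to $Xu$ otherwise, where $P[X>x]=x^{-\gamma}$ for $x\ge1$. Then $\mathrm E[\|Z\|^{p-1}]<\infty$ and $\Lambda=\infty$, so $u$ is an escape direction by Theorem 3.1(ii).

More generally, the cubic growth condition of KP22 is necessary if one wants to dispense with tail assumptions.

**Corollary 3.2.** *Let $\rho\in\mathcal L$. Every $P\in\mathcal N_d^\rho$ is confined if and only if $\liminf_{t\to\infty}\rho(t)/t^3>0$.*

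## 4. General loss functions

To isolate the role of the loss, we first consider the class $\mathcal K_d$ of compactly supported distributions that are not concentrated on a line. It contains the empirical distributions of non-collinear samples.

**Theorem 4.1.** *Let $\rho\in\mathcal L$.*

*(i) Every $P\in\mathcal K_d$ is escaping if and only if*
$$
\rho(t)\ge\ell t^2\quad\text{for all }t>0. \tag{1}
$$
*If (1) fails, then every $P\in\mathcal K_d$ whose support has a small enough diameter is confined.*

*(ii) Every $P\in\mathcal K_d$ is confined if and only if either $\ell=\infty$, or $\ell<\infty$ and*
$$
\text{for each }L>0,\text{ there is an interval of length }L\text{ on which }\rho(t)\le\ell t^2-L. \tag{2}
$$
*Otherwise, the uniform distribution on the vertices of some rectangle has an escape direction.*

Condition (1) is automatic when $\ell=0$. For $0<\ell<\infty$, lower-order terms decide, as the convex losses
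$$
\rho_1(t)=t^2+\log(1+t^2),\qquad \rho_2(t)=t^2-\log(1+t^2),\qquad \rho_3(t)=\frac{t^4}{1+t^2}
$$
show. All three are equivalent to $t^2$ at infinity. Every $P\in\mathcal K_d$ is escaping for $\rho_1$ and confined for $\rho_2$, whereas both behaviors occur for $\rho_3$. In particular, superquadratic growth is not necessary for confinement on $\mathcal K_d$.

For unbounded supports, the local growth of $\rho$ matters as well.

**Theorem 4.2.** *Let $\rho\in\mathcal L$.*

*(i) If (1) holds and $t\psi_+(t)/\rho(t)\le2$ for all large $t$, then every $P\in\mathcal N_d^\rho$ is escaping.*

*(ii) If every $P\in\mathcal N_d^\rho$ is escaping, then (1) holds and $\limsup_{t\to\infty}t\psi_+(t)/\rho(t)\le2$.*

*(iii) If $\rho(t)/t^2$ is eventually monotone, then every $P\in\mathcal N_d^\rho$ is escaping if and only if (1) holds.*

A positive concave function on $(0,\infty)$ is non-decreasing. Hence $w$ is non-increasing under the assumption of Theorem 7.1 of KP22, and (i) contains that theorem, without its differentiability condition. Part (i) also applies to $\rho_1$ and to every Lipschitz loss in $\mathcal L$, including the Huber losses.

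## 5. Regularly varying distributions

In this section, $\rho(t)=t^p$ with $2<p<3$, and $\bar F(t):=P[\|Z\|>t]$. When Corollary 3.1(i) does not apply, the angular structure of the tail comes into play. Recall that $P$ is regularly varying with index $\gamma$ and spectral measure $S$ if $\bar F$ is regularly varying with index $-\gamma$ and the law of $Z/\|Z\|$ given $\|Z\|>t$ converges weakly to $S$ as $t\to\infty$. For $p-1<\gamma<2$, define
$$
\kappa(u):=\int_{\mathcal S^{d-1}}\int_0^\infty\{H_{1,u}(r\theta-u)-H_{1,u}(r\theta)\}\,\gamma r^{-\gamma-1}\,dr\,dS(\theta).
$$
The term in braces is $O(r^2)$ at zero and $O(r^{p-1})$ at infinity, so the integral converges.

**Theorem 5.1.** *Let $2<p<3$ and let $P$ be regularly varying with index $\gamma\in(p-1,2)$.*

*(i) If $\kappa(u)>0$, then $u$ is not an escape direction. If this holds for every $u$, then $P$ is confined.*

*(ii) If $\kappa(u)<0$, then $u$ is an escape direction and, for any sequences as in Definition 2,*
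$$
\frac{\bar F(\|\mu_n\|)}{1-\alpha_n}\to\frac{p}{(p-\gamma)|\kappa(u)|}.
$$

The order of magnitude in (ii) is the one that Girard and Stupfler (2015) found for $p=1$ and $\gamma<2$. The new feature is that $\kappa$ may change sign. If $S$ is the Dirac mass at $\theta$, then $\kappa(\theta)<0$, whereas (S.8) below gives $\kappa(u)>0$ for $-1<u'\theta<-1/(p-1)$. The quantiles of a single distribution may thus escape in some directions and stay bounded in others.

For Student distributions, we can settle all cases. Let
$$
\phi(x):=\frac{\Gamma((x+1)/2)}{\Gamma(x/2)},\qquad \Phi(\gamma):=\frac{\phi(d+p)\,\phi(\gamma-p)}{\phi(-p)\,\phi(d+p-\gamma)}.
$$

**Theorem 5.2.** *Let $2<p<3$. The equation $\Phi(\gamma)=1$ has a unique solution $\gamma_{p,d}$ in $(p-1,2)$. The spherical $d$-variate Student distribution with $\gamma>p-1$ degrees of freedom is escaping if $\gamma\le\gamma_{p,d}$, and confined if $\gamma>\gamma_{p,d}$.*

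For instance, $\gamma_{5/2,2}\approx1.95$. For $p=5/2$, the bivariate Student distribution therefore contradicts the conjecture over most of the range $3/2<\gamma<2$.

## 6. Perspectives for future research

Three questions are left open. First, Theorem 4.2 does not decide the losses satisfying (1) for which $t\psi_+(t)/\rho(t)$ has upper limit two but exceeds two for arbitrarily large $t$. Second, Theorem 5.1 is silent when $\kappa(u)=0$. In the critical Student case, our proof uses the next term of an expansion, so a general answer may need second-order assumptions. Third, we treated depth only for $L_p$ losses with $2<p<3$. For other non-convex objective functions, stationary points that are not minimizers need a separate study.

## Appendix S.1. Preliminary lemmas and proof for Section 2

Write $H_u:=H_{1,u}$ and $M_0:=M_{0,u}$, so that
$$
M_{\alpha,u}=\alpha M_{1,u}+(1-\alpha)M_0. \tag{S.1}
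$$
By convexity, $\rho(r)/r$ is non-decreasing and, for $r>0$,
$$
\rho(r)\min(1,t/r)\le\Delta_t(r)\le\psi_-(r)\min(r,t). \tag{S.2}
$$
The function $T$ is concave and non-decreasing with $T(0)=0$, so $T(s)\ge\min(1,s/t)\,T(t)$. Dominated convergence gives $T(t)=o(t)$.

**Lemma S.1.1.** *For $\alpha\in[0,1]$, we have $H_{\alpha,u}(z)-H_{\alpha,u}(z-\mu)\le2\Delta_{\|\mu\|}(\|z\|)$.*

*Proof.* Put $r=\|z\|$ and $t=\|\mu\|$. If $r\le t$, the left side is at most $2\rho(r)=2\Delta_t(r)$. Let $r>t$. The map $n(z):=\|z\|+\alpha u'z$ is non-negative and 2-Lipschitz, and $n(z)\le2r$. Hence $H_{\alpha,u}(z-\mu)\ge\frac{\rho(r-t)}{r-t}(n(z)-2t)$, and the left side is at most
$$
\Big(\frac{\rho(r)}r-\frac{\rho(r-t)}{r-t}\Big)2r+2t\,\frac{\rho(r-t)}{r-t}=2\Delta_t(r).\qquad\square
$$

Exchanging $z$ and $z-\mu$ yields $|H_{\alpha,u}(z-\mu)-H_{\alpha,u}(z)|\le2\|\mu\|\psi_+(\|z\|+\|\mu\|)$. Thus $M_{\alpha,u}(\mu)$ is finite and jointly continuous in $(\alpha,u,\mu)$. Translating $P$ translates the sets $\mathcal Q_{\alpha,u}$.

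**Lemma S.1.2.** *Let $\alpha_n\to\alpha$ in $[0,1]$, $u_n\to u$, $t_n:=\|\mu_n\|\to\infty$ and $\mu_n/t_n\to v$. Then $\liminf M_{\alpha_n,u_n}(\mu_n)/t_n\ge\rho(1)(1-\alpha u'v)$.*

*Proof.* The functions $\{H_{\alpha_n,u_n}(z-\mu_n)-H_{\alpha_n,u_n}(z)+2\Delta_{t_n}(\|z\|)\}/t_n$ are non-negative. Their pointwise lower limit is at least $\rho(1)(1-\alpha u'v)$. Apply Fatou's lemma and $T(t_n)=o(t_n)$. $\square$

In particular, $M_{\alpha,u}$ is coercive for $\alpha<1$, so quantiles exist. Since $M_{\alpha,u}(0)=0$, any sequence $\mu_n\in\mathcal Q_{\alpha_n,u_n}$ with $u_n\to u$ and $\|\mu_n\|\to\infty$ satisfies $\alpha_n\to1$ and $\mu_n/\|\mu_n\|\to u$.

*Proof of Proposition 2.1.* (i) By joint continuity, any cluster point of a sequence $(\mu_n)$ as in Definition 2 belongs to $\mathcal Q_{1,u}$. Hence $\|\mu_n\|\to\infty$, and the previous remark gives the direction.

(ii) Let $\mu_*\in\mathcal Q_{1,u}$ and $\mu\in\mathcal Q_{\alpha,u}$ with $\alpha<1$. Then $M_{\alpha,u}(\mu)\le M_{\alpha,u}(\mu_*)$ and $M_{1,u}(\mu)\ge M_{1,u}(\mu_*)$. By (S.1), $M_0(\mu)\le M_0(\mu_*)$, and $M_0$ is coercive. $\square$

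Call $(u_n,\mu_n)$ a *$u$-sequence* if $u_n\to u$, $\|\mu_n\|\to\infty$ and $\mu_n/\|\mu_n\|\to u$.

**Lemma S.1.3.** *If $\liminf M_{1,u_n}(\mu_n)>\inf M_{1,u}$ for every $u$-sequence, then $u$ is not an escape direction. If this holds for every $u$, then $P$ is confined.*

*Proof.* If $u$ is an escape direction, there is a $u$-sequence with $\mu_n\in\mathcal Q_{\alpha_n,u_n}$ and $\alpha_n\to1$. If $P$ is not confined, compactness gives such a sequence for some $u$. Fix $\mu$. Eventually $M_0(\mu_n)\ge M_0(\mu)$, so (S.1) gives $M_{1,u_n}(\mu_n)\le M_{1,u_n}(\mu)$. Hence $\limsup M_{1,u_n}(\mu_n)\le\inf M_{1,u}$, contrary to the assumption. $\square$

As $\inf M_{1,u}\le0$, a positive lower limit is enough in this lemma.

**Lemma S.1.4.** *If $u_n\to u$, $K_n\to\infty$ and $y_n\in\mathbb R^d$, then*
$$
\liminf \mathrm E\big[\|\Pi_{u_n}Z-y_n\|^2\,\mathbb I[\|Z\|\le K_n]\big]\ge\sigma_u^2.
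$$

*Proof.* Pass to a subsequence that realizes the lower limit and along which $y_n$ converges or $\|y_n\|\to\infty$. Then use Fatou's lemma. $\square$

Finally, $1+c=\frac12(1-c^2)+\frac12(1+c)^2$ gives, for $z\neq0$, the basic identity
$$
H_u(z)=\tfrac12w(\|z\|)\big\{\|\Pi_uz\|^2+(\|z\|+u'z)^2\big\}. \tag{S.3}
$$
If $u'z<0$, then $\|z\|+u'z=\|\Pi_uz\|^2/(\|z\|-u'z)\le\|\Pi_uz\|^2/\|z\|$. Hence, for $\|z\|\le K<t$ and $r=\|z-tu\|$,
$$
H_u(z-tu)\le\tfrac12w(r)(1+K^2/r^2)\|\Pi_uz\|^2. \tag{S.4}
$$
For $t=s-K$, we have $s-2K\le r\le s$, so $w(r)\le w(s)s^2/(s-2K)^2$. Thus, as $s\to\infty$, uniformly in $\|z\|\le K$,
$$
H_u(z-(s-K)u)\le\big(\tfrac12+o(1)\big)w(s)\|\Pi_uz\|^2. \tag{S.5}
$$

## Appendix S.2. Proofs for Section 3

*Proof of Theorem 3.1.* (i) Take a $u$-sequence, put $t_n=\|\mu_n\|$, and fix $\varepsilon\in(0,1)$ with $\sigma_u^2>4\Lambda/(1-\varepsilon)$. Let $w_n:=\inf\{w(s):s\ge(1-\varepsilon)t_n\}$, which tends to infinity.

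On $\{\|z\|\le\varepsilon t_n\}$, use (S.3) and $H_{u_n}(z)\le2\rho(\|z\|)=2\Delta_{t_n}(\|z\|)$. Elsewhere, use Lemma S.1.1. This gives
$$
M_{1,u_n}(\mu_n)\ge\tfrac12w_n\,\mathrm E\big[\|\Pi_{u_n}(Z-\mu_n)\|^2\,\mathbb I[\|Z\|\le\varepsilon t_n]\big]-2T(t_n).
$$
Since $T(s)\ge(1-\varepsilon)T(t_n)$ for $s\ge(1-\varepsilon)t_n$, we have $\limsup T(t_n)/w_n\le\Lambda/(1-\varepsilon)$. By Lemma S.1.4,
$$
\liminf M_{1,u_n}(\mu_n)/w_n\ge\sigma_u^2/2-2\Lambda/(1-\varepsilon)>0.
$$
Lemma S.1.3 concludes.

(ii) Let the bounded set lie in $\{\|z\|\le K\}$. On the halfline, $H_u(z-tu)-H_u(z)=-2\Delta_t(\|z\|)$. On the ball, we use (S.5) and $\Delta_t(\|z\|)\le\rho(K)$. As $\sigma_u^2=\mathrm E[\|\Pi_uZ\|^2]$ and $T(s-K)\ge(1-K/s)T(s)$, we obtain
$$
M_{1,u}((s-K)u)\le\big(\tfrac12+o(1)\big)w(s)\sigma_u^2-(2+o(1))T(s)+2\rho(K). \tag{S.6}
$$
This bound holds for every $\rho\in\mathcal L$. Along a sequence $s_n\to\infty$ with $T(s_n)/w(s_n)\to\Lambda$, its right side tends to $-\infty$. Proposition 2.1 concludes.

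(iii) The case $\Lambda=0$ follows from (i). Let $\Lambda>0$, put $R=\|Z\|$, and choose $K$ with $P[0<R\le K]>0$. Let $U$ be uniform on $\mathcal S^{d-1}$ and let $B$ be Bernoulli with parameter $\varepsilon\in(0,1)$, with $R,U,B$ independent. Define
$$
\tilde Z:=RU\ \text{ if }R\le K\text{ and }B=1,\qquad \tilde Z:=Ru\ \text{ otherwise}. \tag{S.7}
$$
Then $\|\tilde Z\|=R$, the law of $\tilde Z$ is not concentrated on a line, $\mathrm E[\Pi_u\tilde Z]=0$, and $\mathrm E[\|\Pi_u\tilde Z\|^2]\le\varepsilon K^2$. Part (ii) applies for small $\varepsilon$. $\square$

*Proof of Corollary 3.1.* Write $\bar F(t)=P[\|Z\|>t]$. By (S.2), $T(t)\ge t^p\bar F(t)$. So $\Lambda\ge\limsup t^2\bar F(t)$, and (ii) follows from Theorem 3.1(iii).

For (i), let $a>2$ and $g_a(x):=\min(x^a,x^{p-1})$. The function $g_a'(x)x^{-2}$ is integrable on $(0,\infty)$. By dominated convergence,
$$
\mathrm E[g_a(\|Z\|/t)]=\int_0^\infty g_a'(x)\bar F(tx)\,dx=o(t^{-2}).
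$$
By (S.2), $T(t)\le pt^p\,\mathrm E[g_p(\|Z\|/t)]=o(t^{p-2})$. Hence $\Lambda=0$ and $P$ is confined. The same computation shows that $\bar F(t)=O(t^{-2})$ implies $\Lambda<\infty$.

For the depth, translate $P$ so that $\mathrm E[Z]=0$. It suffices to show that $\mu'\nabla M_{\alpha,u}(\mu)>0$ for large $t=\|\mu\|$, uniformly in $\alpha$ and $u$. By convexity and coercivity, $\mu'\nabla M_0(\mu)\ge M_0(\mu)>0$ for large $t$. By (S.1), only $\alpha=1$ remains.

The function $H_u$ is $C^1$, homogeneous of degree $p$, and smooth away from zero. With $v=\mu/t$ and $f(x):=-v'\nabla H_u(x-v)$, we have $\mu'\nabla M_{1,u}(\mu)=t^p\,\mathrm E[f(Z/t)]$. Euler's identity gives
$$
f(0)=pH_u(-v)=\tfrac p2\|u-v\|^2,\qquad \nabla^2f(0)=(p-2)\nabla^2H_u(-v)=(p-2)\Pi_u+O(\|u-v\|),
$$
because $\nabla^2H_u(-u)=\Pi_u$ by (S.3). Moreover, uniformly in $u$ and $v$,
$$
f(x)=f(0)+x'\nabla f(0)+\tfrac12x'\nabla^2f(0)x\,\mathbb I[\|x\|\le\tfrac12]+O(g_3(\|x\|)).
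$$
Let $m(t):=\mathrm E[\|Z\|^2\mathbb I[\|Z\|\le t/2]]$, which is $O(\log t)$. For some constant $C$,
$$
t^2\mathrm E[f(Z/t)]\ge\tfrac p2t^2\|u-v\|^2-Cm(t)\|u-v\|+\tfrac{p-2}2\mathrm E\big[\|\Pi_uZ\|^2\mathbb I[\|Z\|\le t/2]\big]-o(1).
$$
The first two terms sum to at least $-C^2m(t)^2/(2pt^2)=o(1)$. By Lemma S.1.4 and compactness of the sphere, the third is bounded away from zero for large $t$, uniformly in $u$. $\square$

*Proof of Corollary 3.2.* If $\liminf\rho(t)/t^3>0$, then $w(t)\to\infty$ and $T(t)=o(t)=o(w(t))$, so Theorem 3.1 applies.

Suppose that $\liminf\rho(t)/t^3=0$, and choose $s_k$ with $(1+w(s_k))/s_k\le4^{-k}$. There are arbitrarily large $r$ with $\rho(4r)\le64\rho(r)$. Otherwise, for some $r_0$, the function $\rho(t)/t^3$ would be bounded below on $[r_0,\infty)$ by its minimum over $[r_0,4r_0]$. At such points,
$$
\psi_+(2r)\le\rho(4r)/(2r)\le32\rho(r)/r.
$$
Take an increasing sequence of such points $r_k\ge s_k$. Let $P[R=r_k]=c\,2^{-k}r_k/\rho(r_k)$, with $c$ a normalizing constant.

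Then $\mathrm E[\psi_+(R+s)]<\infty$ for every $s$. By (S.2), $T(s_k)\ge c\,2^{-k}s_k\ge c\,2^k(1+w(s_k))$. For the distribution (S.7) built on this $R$, the bound (S.6) gives $M_{1,u}((s_k-K)u)\to-\infty$. So $u$ is an escape direction. $\square$

## Appendix S.3. Proofs for Section 4

For $P\in\mathcal K_d$, put $N_u(\mu):=\mathrm E[H_u(Z-\mu)]$, so that $M_{1,u}=N_u-N_u(0)$.

**Lemma S.3.1.** *Let $\ell<\infty$ and $P\in\mathcal K_d$. (a) If $N_u(\mu)>\ell\sigma_u^2/2$ for all $\mu$, then $u$ is an escape direction. (b) If $\inf N_u<\ell\sigma_u^2/2$ for every $u$, then $P$ is confined.*

*Proof.* We may assume $\mathrm E[Z]=0$. Using (S.5) along $s_n\to\infty$ with $w(s_n)\to\ell$ gives $\inf N_u\le\ell\sigma_u^2/2$. In case (a), the infimum is therefore not attained, and Proposition 2.1 applies. By (S.3) and Lemma S.1.4, $\liminf N_{u_n}(\mu_n)\ge\ell\sigma_u^2/2$ along any $u$-sequence. Since $N_{u_n}(0)\to N_u(0)$, (b) follows from Lemma S.1.3. $\square$

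*Proof of Theorem 4.1.* If $\ell=\infty$, then (1) fails and every $P\in\mathcal K_d$ is confined by Theorem 3.1. Assume from now on that $\ell<\infty$.

(i) Under (1), the identity (S.3) gives $H_u(z)\ge\ell\|\Pi_uz\|^2/2$, with strict inequality when $\Pi_uz\ne0$. Hence Lemma S.3.1(a) applies in every direction.

If (1) fails, pick $t_0$ with $w(t_0)<\ell$. Pick $K<t_0$ so small that $w(r)(1+K^2/r^2)<\ell$ on $[t_0-K,t_0+K]$. If the support of $P$ has diameter at most $K$, then $\|Z\|\le K$ after centering. By (S.4), $N_u(t_0u)<\ell\sigma_u^2/2$ for every $u$, so $P$ is confined.

(ii) *Sufficiency.* Center $P$ and let $\|Z\|\le K$. Take $L>\max(4K,\ell K^2)$, and let $t$ be the midpoint of the interval in (2). For $|r-t|\le K$,
$$
w(r)(1+K^2/r^2)\le(\ell-L/r^2)(1+K^2/r^2)<\ell.
$$
By (S.4), $N_u(tu)<\ell\sigma_u^2/2$ for every $u$, so $P$ is confined.

*Necessity.* Suppose that (2) fails. The case $\ell=0$ is covered by (i), so we may rescale $\rho$ to have $\ell=1$. Put $g(r):=\rho(r)-r^2$. There is $L>0$ such that every closed interval of length $L$ in $[0,\infty)$ contains a point where $g>-L$. Let $a:=10L$. We claim that
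$$
(1-\lambda)g(r_1)+\lambda g(r_2)\ge-L-a^2\quad\text{if }5L\le r_1-r_2\le a\text{ and }\tfrac15\le\lambda\le\tfrac45. \tag{$*$}
$$
By convexity of $\rho$, the left side is at least $g((1-\lambda)r_1+\lambda r_2)-a^2$ for all $\lambda\in[0,1]$. The inequality therefore holds for some $\lambda\in[0,\frac15]$ and for some $\lambda\in[\frac45,1]$. Its left side is affine in $\lambda$, which proves the claim.

Fix orthonormal vectors $u,v$ and a large $b\ge a$. Let $P$ be uniform on the four points $xu\pm bv$, $x\in\{0,a\}$, so that $\sigma_u^2=b^2$. Write $\mu=tu+\eta$ with $u'\eta=0$. For a support point $z$, put
$$
r=\|z-\mu\|,\qquad s=t-x,\qquad q=\|\Pi_u(z-\mu)\|,\qquad \omega=1-s/r,
$$
with $\omega=1$ if $r=0$. Then $r^2=s^2+q^2$ and $N_u(\mu)=\mathrm E[\rho(r)\omega]$. Identity (S.3) for the quadratic loss gives
$$
\mathrm E[r^2\omega]=\tfrac12(b^2+\|\eta\|^2)+\tfrac12\mathrm E[(r\omega)^2].
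$$
By Lemma S.3.1(a), it is enough to show that $N_u(\mu)>b^2/2$ for all $\mu$ once $b$ is large. Note that $b/2\le q\le3b/2$ when $\|\eta\|<b/2$.

*Case 1: $\|\eta\|\ge b/2$ or $t\le3b$.* If $\|\eta\|<b/2$, then $r\omega=\sqrt{s^2+q^2}-s\ge(\sqrt{9.25}-3)b\ge b/25$. In both subcases, $\mathrm E[r^2\omega]\ge(1+25^{-2})b^2/2$. Since $\ell=1$, each $\varepsilon>0$ admits a constant $C_\varepsilon$ with $\rho(r)\ge(1-\varepsilon)r^2-C_\varepsilon$ for all $r$. Hence
$$
N_u(\mu)\ge(1-\varepsilon)(1+25^{-2})b^2/2-2C_\varepsilon.
$$
This exceeds $b^2/2$ for a small fixed $\varepsilon$ and all large $b$.

*Case 2: $\|\eta\|<b/2$ and $t>3b$.* Consider two support points with the same $v$-coordinate. They have the same $q$, and $s_1=t$, $s_2=t-a>2b>q$. Therefore $a/2\le r_1-r_2\le a$. From $\omega_i=q^2/\{r_i(r_i+s_i)\}$, we get $1\le\omega_2/\omega_1\le(s_1/s_2)^2\le4$.

Applying $(*)$ with $\lambda=\omega_2/(\omega_1+\omega_2)$ to both pairs gives $\mathrm E[g(r)\omega]\ge-(L+a^2)\mathrm E[\omega]$. Also, $(r\omega)^2=\omega q^2r/(r+s)\ge\omega b^2/8$. Thus
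$$
N_u(\mu)\ge b^2/2+(b^2/16-L-a^2)\,\mathrm E[\omega].
$$
Since $\omega>0$, this exceeds $b^2/2$ for large $b$. $\square$

*Proof of Theorem 4.2.* Fix $z$, and put $r=\|z-su\|$ and $c=u'(z-su)/r$. The map $s\mapsto H_u(z-su)$ is locally Lipschitz and, for almost every $s$,
$$
\frac{d}{ds}H_u(z-su)=-(1+c)\frac{\rho(r)}r\Big\{1+\Big(\frac{r\psi_+(r)}{\rho(r)}-1\Big)c\Big\}. \tag{S.8}
$$

(i) Let $1\le r\psi_+(r)/\rho(r)\le2$ for $r\ge t_0$. By (S.8), $H_u(z-su)$ is non-increasing in $s$ as long as $\|z-su\|>t_0$. On the ball of radius $t_0$, $H_u\le2\rho(t_0)$. Therefore
$$
H_u(z-tu)-H_u(z)\le2\rho(t_0)\quad\text{for all }z\text{ and all }t\ge0.
$$
Moreover, $w$ is non-increasing on $[t_0,\infty)$, so $w(t)\to\ell<\infty$. By (S.3) and (S.4), $H_u(z-tu)\to\ell\|\Pi_uz\|^2/2$.

Suppose that $M_{1,u}$ has a minimizer. After a translation, it is zero. The reverse Fatou lemma gives
$$
0\le\limsup_{t\to\infty}M_{1,u}(tu)\le\mathrm E\big[\ell\|\Pi_uZ\|^2/2-H_u(Z)\big]<0,
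$$
where the last inequality uses (1), (S.3) and $P[\Pi_uZ\ne0]>0$. So there is no minimizer, and Proposition 2.1 concludes.

(ii) Condition (1), and hence $\ell<\infty$, follows from Theorem 4.1. Suppose that $2<q<\limsup t\psi_+(t)/\rho(t)$ for some $q$. We construct $P\in\mathcal N_d^\rho$ for which $u$ is not an escape direction.

The positive function $\rho(t)/t^q$ has lower limit zero at infinity, and it has a positive right derivative at arbitrarily large points. It therefore has arbitrarily large local minimizers. Choose such points $\tau_k$ with $\tau_1\ge2$ and $\tau_{k+1}\ge8\tau_k$. They satisfy
$$
\psi_-(\tau_k)\le q\rho(\tau_k)/\tau_k\le\psi_+(\tau_k).
$$
By convexity, $H_u(\tau_kx)\ge\rho(\tau_k)h(x)$ for $x\ne0$, with equality if $\|x\|=1$, where
$$
h(x):=\{1+q(\|x\|-1)\}(1+u'x/\|x\|).
$$
Fix a unit vector $\theta$ with $c:=u'\theta\in(-1,-1/(q-1))$. Then $u'\nabla h(\theta)=(1+c)(1+(q-1)c)<0$. So there are $\beta>0$ and $\delta\in(0,1)$ such that
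$$
h(\theta-x)-h(\theta)\ge\beta\|x\|\quad\text{if }0<\|x\|\le\delta\text{ and }\big\|x/\|x\|-u\big\|\le\delta.
$$

Let $P$ spread mass $1/2$ uniformly on $\mathcal S^{d-1}$ and put mass $c_0k^{-2}\tau_k/\rho(\tau_k)$ at $z_k:=(\tau_k-k)\theta$, with $c_0$ a normalizing constant. For $k>s$, we have $\psi_+(\|z_k\|+s)\le q\rho(\tau_k)/\tau_k$. Hence $P\in\mathcal N_d^\rho$.

Let $t=\|\mu\|\to\infty$ with $\mu/t\to u$, and put
$$
D_k:=\frac{\tau_k}{\rho(\tau_k)}\{H_u(z_k-\mu)-H_u(z_k)\}.
$$
By Lemma S.1.1 and (S.2), $D_k\ge-2q\min(\tau_k,t)$ for every $k$. Let $j$ be the first index with $\tau_j\ge2t/\delta$, so that $j\to\infty$ and $j=O(\log t)$. For $j\le k\le\sqrt t$, the vector $x=(\mu+k\theta)/\tau_k$ eventually meets the two conditions above. Since $z_k-\mu=\tau_k(\theta-x)$ and $H_u(z_k)\le\rho(\tau_k)h(\theta)$, we get $D_k\ge\beta t/2$ for these $k$.

The numbers $k^{-2}\tau_k$ at least double at each step, so $\sum_{k<j}k^{-2}\tau_k=O(t/j^2)$. Consequently,
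$$
\sum_kk^{-2}D_k\ge\big(\tfrac\beta2+o(1)\big)\frac tj-O\Big(\frac t{j^2}\Big)-O(\sqrt t)\to\infty.
$$
The uniform part of $P$ contributes at least $-\rho(1)$, so $M_{1,u}(\mu)\to\infty$. Lemma S.1.2 covers all other limiting directions. Thus $M_{1,u}$ is coercive, and $u$ is not an escape direction by Proposition 2.1.

(iii) If $w$ is eventually monotone and $w\ge\ell$, then $w$ is eventually non-increasing. This means that $t\psi_+(t)\le2\rho(t)$ for large $t$. Now apply (i) and (ii). $\square$

## Appendix S.4. Proofs for Section 5

We use the following consequences of Karamata's theorem (Bingham, Goldie and Teugels, 1987, Chapter 1). If $\bar F$ is regularly varying with index $-\gamma$ and $0<b<\gamma<a$, then
$$
\mathrm E\big[\|Z\|^a\mathbb I[\|Z\|\le t]\big]\sim\frac{\gamma\,t^a\bar F(t)}{a-\gamma},\qquad \mathrm E\big[\|Z\|^b\mathbb I[\|Z\|>t]\big]\sim\frac{\gamma\,t^b\bar F(t)}{\gamma-b}.
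$$

*Proof of Theorem 5.1.* Put $A(t):=t^p\bar F(t)$, which is regularly varying with index $p-\gamma>0$. We first show that, for any $u$-sequence and $t_n=\|\mu_n\|$,
$$
\liminf\frac{M_{1,u_n}(\mu_n)}{A(t_n)}\ge\kappa(u),\qquad \frac{M_{1,u_n}(t_nu_n)}{A(t_n)}\to\kappa(u). \tag{S.9}
$$
By homogeneity, the first ratio equals $\int f_n\,d\nu_n$, where
$$
f_n(x):=H_{u_n}(x-\mu_n/t_n)-H_{u_n}(x),\qquad \nu_n:=P[Z/t_n\in\cdot\,]/\bar F(t_n).
$$
On the annulus $\{\varepsilon\le\|x\|\le1/\varepsilon\}$, the functions $f_n$ converge uniformly to $H_u(x-u)-H_u(x)$, and $\nu_n$ converges weakly to $\gamma r^{-\gamma-1}dr\,dS(\theta)$.

For $\|x\|\ge1$, we have $|f_n(x)|\le C\|x\|^{p-1}$. For $\|x\|\le1/2$, we have $f_n(x)\ge-2\|x\|^2$, and (S.4) gives $f_n(x)\le C\|x\|^2$ when $\mu_n=t_nu_n$. By Karamata's theorem, the integrals of these bounds over the corresponding regions outside the annulus have upper limit $O(\varepsilon^{2-\gamma}+\varepsilon^{\gamma-p+1})$. Letting $\varepsilon\to0$ proves (S.9).

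Part (i) now follows from Lemma S.1.3. If $\kappa(u)=-k<0$, then $M_{1,u}(tu)\to-\infty$, so $u$ is an escape direction.

For the rate, dominated convergence gives $M_0(\mu)/\|\mu\|^p\to1$ as $\|\mu\|\to\infty$. Choose $b_n\to\infty$ with $\bar F(b_n)\sim1-\alpha_n$. By (S.1) and (S.9), for each $x>0$,
$$
M_{\alpha_n,u_n}(xb_nu_n)/A(b_n)\to\chi(x):=x^p-kx^{p-\gamma}.
$$
The function $\chi$ has a unique minimizer $x_*$, with $x_*^\gamma=k(p-\gamma)/p$ and $\chi(x_*)<0$. For the quantiles $\mu_n$, put $x_n:=t_n/b_n$. Then
$$
\chi(x_*)+o(1)\ge\frac{M_{\alpha_n,u_n}(\mu_n)}{A(b_n)}\ge(1+o(1))x_n^p-(k+o(1))\frac{A(t_n)}{A(b_n)}.
$$
Both $t_n$ and $b_n$ tend to infinity. For any small $\varepsilon>0$, Potter's bounds thus give $A(t_n)/A(b_n)\le2\max(x_n^{p-\gamma-\varepsilon},x_n^{p-\gamma+\varepsilon})$ for large $n$. This excludes $0$ and $\infty$ as cluster points of $(x_n)$. Any other cluster point $x$ satisfies $\chi(x)\le\chi(x_*)$. Hence $x_n\to x_*$, and $\bar F(t_n)/(1-\alpha_n)\to x_*^{-\gamma}$. $\square$

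*Proof of Theorem 5.2. Step 1: the threshold.* On $(p-1,2]$, both $\phi(\gamma-p)$ and $\phi(-p)$ are negative, so $\Phi>0$. Also $\Phi(\gamma)\to\infty$ as $\gamma\downarrow p-1$. From $\phi(x+2)=\phi(x)(x+1)/x$ and $d\ge2$,
$$
\Phi(2)=\frac{(d+p-1)(p-1)}{(d+p-2)p}<1.
$$
With $\Psi$ the digamma function, for $x>-1$ and $x\ne0$,
$$
(\log|\phi|)'(x)=\frac1x-\frac12\Big\{\Psi\Big(\frac x2+1\Big)-\Psi\Big(\frac{x+1}2\Big)\Big\}<\frac1x.
$$
Hence $(\log\Phi)'(\gamma)<(\gamma-p)^{-1}+(d+p-\gamma)^{-1}<0$. So $\gamma_{p,d}$ exists and is unique.

*Step 2: the case $\gamma\ge2$.* The Student distribution has $\bar F(t)\sim Ct^{-\gamma}$ for some $C>0$. For $\gamma>2$, Corollary 3.1 applies. For $\gamma=2$, the proof of that corollary gives $\Lambda<\infty$, while $\sigma_u^2=\infty$ for every $u$. So Theorem 3.1(i) applies.

*Step 3: an exact formula for $p-1<\gamma<2$.* The $L_p$-quantiles are scale-equivariant. We may therefore take $Z$ to be $\mathcal N_d(0,I_d/(2V))$ given $V$, where $V$ is gamma distributed with shape $\gamma/2$ and scale one. Define
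$$
J_V(a,c;y):=V^a\frac{\Gamma(c-a)}{\Gamma(c)}\,{}_1F_1(a;c;-yV),
$$
$$
J(a,c;y):=\frac{\Gamma(c-a)\Gamma(a+\frac\gamma2)}{\Gamma(c)\Gamma(\frac\gamma2)}\,{}_2F_1\big(a,a+\tfrac\gamma2;c;-y\big).
$$
For the parameters used below, $c>0$ and $c-a>0$, so $J_V\ge0$ by Kummer's transformation. We need three facts.

- The classical formula for non-central chi moments reads $\mathrm E[\|Z-tu\|^m\mid V]=J_V(-\frac m2,\frac d2;t^2)$ for $m>0$.
- Termwise differentiation gives $\partial_yJ_V(a,c;y)=-aJ_V(a+1,c+1;y)$, and the same identity holds for $J$.
- For $a+\gamma/2>0$, the Laplace transform formula (13.10.3) of Olver et al. (2010) reads $\mathrm E[J_V(a,c;y)]=J(a,c;y)$.

For $a=-p/2$, we have $a+1+\gamma/2>0$. The last two facts and Tonelli's theorem then give $\mathrm E[J_V(a,c;y)-J_V(a,c;0)]=J(a,c;y)-J(a,c;0)$. Since
$$
H_u(z-tu)=\|z-tu\|^p-\frac1{p+1}\,\partial_t\|z-tu\|^{p+1},
$$
conditioning on $V$ yields
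$$
M_{1,u}(tu)=J\big(-\tfrac p2,\tfrac d2;t^2\big)-J\big(-\tfrac p2,\tfrac d2;0\big)-t\,J\big(\tfrac{1-p}2,\tfrac d2+1;t^2\big).
$$

*Step 4: expansion at infinity.* As $\gamma/2$ is not an integer, the connection formula (15.8.2) of Olver et al. (2010) gives, as $y\to\infty$,
$$
J(a,c;y)=y^{-a}\Big\{1-\frac{a(a-c+1)}{(1-\frac\gamma2)y}+O(y^{-2})\Big\}+B(a,c)\,y^{-a-\gamma/2}\{1+O(y^{-1})\},
$$
where
$$
B(a,c):=\frac{\Gamma(-\frac\gamma2)\,\Gamma(c-a)\,\Gamma(a+\frac\gamma2)}{\Gamma(\frac\gamma2)\,\Gamma(a)\,\Gamma(c-a-\frac\gamma2)}.
$$
The constant $B_1:=B(-\frac p2,\frac d2)$ is positive, since only $\Gamma(-\frac\gamma2)$ and $\Gamma(\frac{\gamma-p}2)$ are negative in it. By the definition of $\Phi$, $B(\frac{1-p}2,\frac d2+1)=B_1\Phi(\gamma)$. The two values of $a(a-c+1)$ are $p(p+d-2)/4$ and $(p-1)(p+d-1)/4$, which differ by $(d-1)/4$. The terms in $t^p$ cancel, and
$$
M_{1,u}(tu)=B_1\{1-\Phi(\gamma)\}\,t^{p-\gamma}-\frac{d-1}{2(2-\gamma)}\,t^{p-2}+O(1).
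$$

If $\gamma\le\gamma_{p,d}$, then $\Phi(\gamma)\ge1$. So $M_{1,u}(tu)\to-\infty$ for every $u$, and $P$ is escaping by Proposition 2.1. If $\gamma_{p,d}<\gamma<2$, then $\Phi(\gamma)<1$. Comparison with (S.9) shows that $\kappa(u)>0$ for every $u$, and $P$ is confined by Theorem 5.1(i). $\square$
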